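\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\roman*),nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{Integer programs with nearly totally unimodular matrices:\\ fixed-parameter algorithms for the graphic and cographic cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programs whose subdeterminants are at most $\Delta$ in absolute value are conjectured to be solvable in polynomial time for every fixed $\Delta$. Aprile et al.\ proved this when deleting $k$ rows and columns leaves the transpose of a network matrix, by an algorithm whose exponent grows with $k$ and $\Delta$. We show that this growth is unnecessary for feasibility and for objectives encoded in unary. We give a deterministic algorithm whose running time is $f(k,\Delta)$ times a fixed polynomial, and a randomized algorithm with the same running time for network matrices. For objectives encoded in binary, we obtain fixed-parameter approximation schemes for the difference between the linear and the integer optimum.

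The proof has three ingredients. First, the optimal value is convex on residue classes of the right-hand side of the extra rows, so these rows can be traded for congruences. Second, congruency-constrained potential problems on a surface can be solved with Pfaffians, using planar gadgets from the positive tropical Grassmannian and a convexity theorem in cohomology. Third, in graphs without a rooted $K_{2,t}$-minor, the apex vertices that interact with the roots can be split and drawn in the surface.
\end{abstract}

\section{Introduction}

The largest subdeterminant of the coefficient matrix is one of the basic measures of the difficulty of an integer program (IP). Consider
\begin{equation}\label{IP}
\max\{p^\intercal x : Mx\le b,\ x\in\Z^n\},\tag{IP}
\end{equation}
where all data are integer and $M$ is \emph{totally $\Delta$-modular}, meaning that no square submatrix has determinant larger than $\Delta$ in absolute value. Linear programming solves the case $\Delta=1$, in which $M$ is totally unimodular (TU). Artmann, Weismantel \& Zenklusen~\cite{AWZ} solved the case $\Delta=2$. A polynomial-time algorithm is conjectured to exist for every fixed $\Delta$, and this is open for all $\Delta\ge3$, see~\cite{FGH}.

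The conjecture is known for several classes of matrices. Fiorini, Joret, Weltge \& Yuditsky~\cite{FJWY} proved it for two nonzeros per row or column, see also~\cite{Kober,McFarland}. Further evidence comes from TU systems with congruency constraints~\cite{NSZ,NNSZ}. Aprile, Fiorini, Joret, Kober, Seweryn, Weltge \& Yuditsky~\cite{A} introduced \emph{nearly TU} matrices, which become TU when $k$ rows and columns are deleted. They proved the conjecture in the \emph{cographic case}, where the remaining matrix is the transpose of a network matrix.

Their algorithm guesses where an optimal solution meets certain faces of an embedded graph, and which of many low-order separations it crosses. As a result, the degree of its running time is a rapidly growing function of $k$ and $\Delta$. It is natural to ask whether this is inherent, or whether the problem is \emph{fixed-parameter tractable} (FPT). There is reason for doubt: the closely related problem with one congruency constraint is W[1]-hard in the modulus, see Section~\ref{ov:cong}. Kober~\cite[Corollary~5]{Kober} obtained an FPT algorithm when the TU part has two nonzeros per row. In that case the bound on the subdeterminants is much more restrictive, and no surfaces arise. An FPT algorithm for a different parameter on graphic matroids is due to Shi~\cite{Shi}.

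\subsection{Main contribution}

We establish fixed-parameter tractability, for objectives in unary, for both main building blocks of Seymour's decomposition of TU matrices.

\begin{theorem}\label{main}
Suppose that $M$ is totally $\Delta$-modular, and that we are given at most $k$ rows and at most $k$ columns whose deletion leaves a matrix $A$. Let $L$ be the encoding length of~\eqref{IP}. Then \eqref{IP} can be solved in time
\[
f(k,\Delta)\cdot(L+\|p\|_\infty)^{O(1)},
\]
where $f$ is computable and the exponent is an absolute constant,
\begin{enumerate}
\item by a deterministic algorithm if $A$ is the transpose of a network matrix, and
\item by a randomized algorithm with bounded error if $A$ is a network matrix.
\end{enumerate}
\end{theorem}

In particular, feasibility is FPT on the entire class treated in~\cite{A}. In case~(ii), an exponent depending on $k$ can be obtained from algorithms for exact matching~\cite{MVV,CGM}, so the new point is again that the exponent is absolute.

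Theorem~\ref{main} does not subsume the result of~\cite{A}, whose running time is independent of $\|p\|_\infty$. For arbitrary objectives we obtain the following.

\begin{corollary}\label{approx}
In both cases of Theorem~\ref{main}, suppose that \eqref{IP} has finite optimum $\OPT$, and let $\mathrm{LP}$ be the optimum of its linear relaxation. For every $\varepsilon>0$, a solution of value at least $\OPT-\varepsilon(\mathrm{LP}-\OPT)$ can be found in time $f(k,\Delta)\cdot(L+1/\varepsilon)^{O(1)}$.
\end{corollary}

\subsection{Approach}

We replace guessing by counting. On a surface, the solutions can be encoded as perfect matchings, whose generating function is a short sum of Pfaffians. Three obstacles stand in the way.

The first is that keeping track of $r$ linear constraints in a generating function takes time $n^{\Omega(r)}$. We therefore keep track of them only modulo a constant. This is a proper relaxation, but we show that Lagrange multipliers make it exact. That IPs become better behaved on residue classes of the right-hand side was shown for fixed matrices by Eisenbrand \& Rothvoss~\cite{ER}; see~\cite{LL,KLL} for related recent work on block-structured IPs. We need two results of this kind for matrices of unbounded size: one for the extra rows, and one for the cohomology of the surface.

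The second obstacle is that the graphs are not embedded. They contain arbitrarily many non-planar pieces attached along three vertices. We replace each piece by a planar gadget with the same value function, using a theorem of Speyer \& Williams~\cite{SW05,SW21}.

The third obstacle is the apex vertices. Their values are easy to guess, but their edges destroy the embedding. We refine the structure theorem of~\cite{A} and show that, in the part of the graph that matters, these edges can be drawn in a bounded number of faces.

\section{Overview}

Throughout, \emph{bounded} means bounded by a computable function of the parameters at hand. \emph{FPT time} means a bounded factor times a polynomial of absolute degree.

A \emph{circuit} of a matrix is a primitive integer vector of minimal support in its kernel. Vectors are \emph{conformal} if they lie in a common orthant. Every integer vector in the kernel of a TU matrix is a conformal sum of circuits.

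\subsection{Removing the extra columns}

The classical proximity bound~\cite{CGST} leaves $n^{\Omega(k)}$ choices for the variables of the extra columns. We reduce this to a bounded number, which complements the proximity theorem for extra rows in~\cite{A}.

\begin{proposition}\label{prox}
Let $M$ be totally $\Delta$-modular, and TU after deleting at most $k$ rows and $k$ columns. Let $x^*$ be an optimal solution of the linear relaxation. If \eqref{IP} is feasible, then it has an optimal solution that differs from $x^*$ by a bounded amount on each deleted column.
\end{proposition}

We enumerate these values, add slack variables, restrict to a box of polynomial size by~\cite{CGST}, and translate. As shown in~\cite[Section~2]{A}, the bound on the subdeterminants bounds the weights of circuits. We arrive at the following problem.

\begin{problem}\label{P1}
We are given a TU matrix $A$, an integer matrix $W$ with $k$ rows such that $\|Wz\|_\infty\le\Delta$ for all circuits $z$ of $A$, and integer vectors $c$, $d$ and $\ell\le\zero\le u$ in unary. Solve
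\[
\min\{c^\intercal x: Ax=\zero,\ Wx=d,\ \ell\le x\le u,\ x\text{ integer}\}.
\]
\end{problem}

In the graphic case, $\ker A$ consists of the circulations of a directed graph. In the cographic case, it consists of the \emph{tensions} $\delta y$ of a directed graph, where $\delta y(v,w)=y(w)-y(v)$. We call $y$ a \emph{potential}.

\subsection{From equations to congruences}\label{ov:cong}

Call $F:\Z^r\to\Z\cup\{\infty\}$ \emph{convex} if $F(v)\le\sum_i\alpha_iF(v_i)$ whenever $v=\sum_i\alpha_iv_i$ is a convex combination and all of $v,v_1,v_2,\dots$ are integer points.

\begin{theorem}\label{periodic}
There is a positive integer $m=m(k,\Delta)$ with the following property. For all $A,W,d$ as in Problem~\ref{P1} and every separable convex $f:\Z^n\to\Z\cup\{\infty\}$ that is bounded below, the function
\[
F(v):=\min\{f(x):Ax=\zero,\ Wx=d+mv,\ x\in\Z^n\}
\]
is convex.
\end{theorem}

\begin{corollary}\label{cong}
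Problem~\ref{P1} reduces in FPT time to instances with the same $A$ and $W$ in which $Wx=d$ is replaced by $Wx\equiv d\pmod m$.
\end{corollary}

This quickly settles the graphic case. It cannot settle the cographic case by itself. Indeed, consider selecting a set of edges of a graph together with their ends, such that the number of edges is congruent to $\binom s2$ modulo $\binom s2+1$. This is a cographic system with one congruence, and $s$ vertices suffice exactly when there is a clique of size $s$. So we have to use the bound on the subdeterminants a second time.

\subsection{Potentials on surfaces}

A function $\psi$ on $\Z^3$ is \emph{L-convex} if it is submodular and $\psi(y+\one)=\psi(y)$ for all $y$. We use two standard facts~\cite[Chapter~7]{Murota}. First, minimizing a sum of convex functions of differences over all but three variables gives an L-convex function. Second, if $\psi$ is L-convex and $\theta$ is uniform in $[0,1)$, then $y\mapsto\mathbb{E}\,\psi(\lfloor y+\theta\one\rfloor)$ is convex on $\R^3$.

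Triangulations may have parallel edges, and their edges carry an arbitrary orientation.

\begin{problem}\label{P2}
We are given
\begin{enumerate}
\item a triangulation $\T$ of a surface of Euler genus $g$, and an integer interval $I_e\subseteq[-K,K]$ for each edge $e$;
\item for each triangle $\tau$, an oracle for an integer-valued L-convex function $\psi_\tau$ of its corners, where $|\psi_\tau(\zero)|$ and the Lipschitz constant of $\psi_\tau$ are at most a number given in unary;
\item a nonempty vertex set $X$ and values $\varphi:X\to\{0,\dots,K\}$;
\item a finite abelian group $\Gamma$, labels $\gamma:V(\T)\to\Gamma$ and a target $\gamma_0\in\Gamma$;
\item a forest $E_R$ covering all vertices outside $X$ with nonzero label, and having exactly one vertex of $X$ in each component.
\end{enumerate}
Find an integer potential $y$ minimizing $\sum_\tau\psi_\tau(y)$ subject to $y|_X=\varphi$, $\delta y(e)\in I_e$ for all $e$, $\sum_v\gamma(v)y(v)=\gamma_0$, and $\sum_{e\in E_R}|\delta y(e)|\le K$.
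\end{problem}

\begin{theorem}\label{surface}
Problem~\ref{P2} can be solved deterministically in FPT time with parameter $g+K+|X|+|\Gamma|$.
\end{theorem}

\subsection{Decomposing graphs without a rooted $K_{2,t}$-minor}

Following~\cite{A}, a \emph{docset} of a graph $G$ is a nonempty proper vertex subset $S$ such that both $S$ and its complement induce connected subgraphs. The circuits of a cographic system are the vectors $\delta\chi^S$ for docsets $S$. Given a set $R$ of \emph{roots}, a \emph{rooted $K_{2,t}$-minor} consists of $t+2$ disjoint connected vertex sets: two \emph{sides}, and $t$ \emph{central sets}, each of which contains a root and is adjacent to both sides.

\begin{lemma}[{\cite[Section~5.3]{A}}]\label{K2t}
Let $G$ be $2$-connected. Let $w:V(G)\to\Z^k$ have sum zero and satisfy $\|w(S)\|_\infty\le\Delta$ for all docsets $S$. With the support of $w$ as the set of roots, $G$ has no rooted $K_{2,4k\Delta+1}$-minor.
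\end{lemma}

Our structural result describes one step of a recursive decomposition. We write $N(P)$ for the set of neighbors of $P$ outside $P$.

\begin{theorem}\label{structure}
For every $t$ there are $\kappa\ge3$ and $q$ such that the following holds. Let $(G,R)$ be $2$-connected without a rooted $K_{2,t}$-minor, and let $P\subseteq V(G)$ be nonempty with $|N(P)|<\kappa$. In FPT time we can find a set $X^*$ with $N(P)\subsetneq X^*\subseteq P\cup N(P)$ and $|X^*|\le q$, and a partition of $P\setminus X^*$ into a set $V_0$ and pairwise nonadjacent sets of three kinds:
\begin{itemize}[nosep]
\item at most $q$ \emph{branches}, each with fewer than $\kappa$ neighbors, all in $X^*$;
\item \emph{beads}, which are connected, contain a root and have exactly two neighbors;
\item \emph{pockets}, which contain no root.
\end{itemize}
We also find a triangulation $\T$ of Euler genus at most $q$. Its vertices are those of $V_0$, some vertices of $X^*$, and new vertices, between $1$ and $q$ of which are \emph{reference vertices}. Finally, we find a set of edges of $\T$ with ends in $V(G)$, called \emph{chords}. These satisfy:
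\begin{enumerate}
\item Let $Y$ be the neighborhood of a pocket or the set of ends of an edge of $G$, with $Y\subseteq V_0\cup X^*$ and $Y\cap V_0\ne\emptyset$. Then some triangle of $\T$ contains $Y$, or contains $Y\cap V_0$ and a reference vertex.
\item The two neighbors of each bead are adjacent in $\T$.
\item Each root in $V_0$ and each neighbor of a bead is joined to $X^*$ by a path of chords.
\item For every docset $S$ of $G$, at most $q$ chords have exactly one end in $S$.
\end{enumerate}
\end{theorem}

Once the potential is fixed on $X^*$, the reference vertices take over the role of the apices.

\subsection{Outline}

Section~\ref{sec:convex} proves Proposition~\ref{prox}, Theorem~\ref{periodic} and Corollary~\ref{cong}, which hold for all TU matrices. Theorem~\ref{surface} is proved in Section~\ref{sec:surface}, and Theorem~\ref{structure} in Section~\ref{sec:structure}. We assemble the algorithm in Section~\ref{sec:algo} and discuss what remains open in Section~\ref{sec:disc}.

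\section{Proximity and periodic convexity}\label{sec:convex}

We use the following consequence of the Steinitz lemma, see~\cite{EW}. A family of integer vectors of bounded dimension and bounded norm, with sum zero, can be partitioned into zero-sum subfamilies of bounded size. Padding with unit vectors gives the following variant.
\begin{equation}\label{steinitz}
\parbox{0.85\textwidth}{If such a family has sum $s$, then removing a zero-sum subfamily leaves at most $c_0\|s\|_2$ vectors, where $c_0$ is bounded.}
\end{equation}

\subsection{Proximity}

\begin{proof}[Proof of Proposition~\ref{prox}]
After adding slack variables, the constraints read
\[
Ax+B\xi=b_1,\qquad Wx+D\xi+\eta=b_2,
\]
together with nonnegativity of the slack variables. Here $A$ is TU, $\xi$ collects the extra variables, and $\eta$ collects the slacks of the extra rows. The circuits of the whole system have entries at most $\Delta$ in absolute value.

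Choose an optimal integer solution $z$ whose $\xi$-part is closest to that of $x^*$ in the $\ell_1$-norm. Write $z-x^*$ as a conformal nonnegative combination of circuits, and group these by their $(\xi,\eta)$-parts. There are boundedly many groups. Let $N$ be a large bounded integer. If the $\xi$-part of $z-x^*$ is too large, then some group, with part $(\xi_0,\eta_0)$ and $\xi_0\ne\zero$, has total coefficient at least $N$. Scale this group down to total coefficient $N$, and let $y$ be the $x$-part of the resulting vector. Then
\[
Ay=-NB\xi_0,\qquad Wy=-N(D\xi_0+\eta_0).
\]

The polytope $\{y':Ay'=Ay,\ \lfloor y\rfloor\le y'\le\lceil y\rceil\}$ is integral. It has a face of dimension at most $k$ that meets $\{y':Wy'=Wy\}$. Any two points of this face differ by a combination of at most $k$ circuits of $A$ with coefficients in $[0,1]$. Hence a vertex $y'$ of the face satisfies $\|Wy'-Wy\|_\infty\le k\Delta$.

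By the integer decomposition property of TU systems~\cite{BT}, $y'$ is a conformal sum of $N$ integer solutions of $Av=-B\xi_0$. Subtract conformal circuits of $A$ from each of them for as long as possible. This writes $y'$ as a conformal sum of solutions $v_1,\dots,v_N$ and circuits of $A$. Since no conformal circuit is left in the support of $v_j$, it is a convex combination of basic solutions. By Cramer's rule, $Wv_j+D\xi_0$ is bounded.

Consider the vectors $Wv_j+D\xi_0+\eta_0$ together with the weights of the subtracted circuits. They are bounded, and their sum is $Wy'-Wy$. If $N$ is large enough, then by~\eqref{steinitz} some zero-sum subfamily involves $j\ge1$ of the vectors $v_i$. It yields an integer kernel vector $h$ with $(\xi,\eta)$-part $j(\xi_0,\eta_0)$. This vector is conformal to $z-x^*$ and satisfies $|h|\le\lceil|z-x^*|\rceil$.

Therefore $z-h$ is feasible. Moreover, $x^*+\varepsilon h$ is feasible for the relaxation when $\varepsilon>0$ is small, so $z-h$ is optimal. Its $\xi$-part is closer to that of $x^*$, a contradiction.
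\end{proof}

\subsection{Splitting a divisible sum}

\begin{lemma}\label{split}
For all $r,\Delta,b$ and every rational $\theta\in(0,1)$ there is a positive integer $m_0$ with the following property. Let $a_1,\dots,a_N\in\Z^r$ have $\ell_\infty$-norm at most $\Delta$ and sum $s\in m_0\Z^r$. Let $J_0$ be a set of at most $b$ indices. Then $\sum_{j\in J}a_j=\theta s$ for some index set $J$ disjoint from $J_0$.
\end{lemma}

\begin{proof}
There are $\nu:=(2\Delta+1)^r$ possible vectors. Fix a rapidly increasing sequence $\beta_0<\dots<\beta_{\nu+1}$. For some $i$, no vector has multiplicity in $(\beta_i,\beta_{i+1}]$. Let the columns of $Q$ be the vectors of multiplicity more than $\beta_{i+1}$, and let $\mu$ list their multiplicities. Then $s=Q\mu+s'$ with $\|s'\|=O(\beta_i)$, where implicit constants depend only on $r$ and $\Delta$.

The column space of $Q$ is defined by integer linear forms with coefficients $O(1)$. On $s$, each of them takes a value that is $O(\beta_i)$ and divisible by $m_0$. For large $m_0$ all these values vanish. Thus $s=Q\mu'$ for a real vector $\mu'$ with $\|\mu'-\mu\|=O(\beta_i)$.

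The lattice generated by $Q$ has index $O(1)$ among the integer points of its span. If $m_0$ is sufficiently divisible, then $Q\lambda=\theta s$ has an integer solution, and therefore one with $\|\lambda-\theta\mu'\|=O(1)$. As $\beta_{i+1}$ is much larger than $\beta_i$ and $b$, we have $\zero\le\lambda\le\mu-b\one$. Take $\lambda_a$ copies of each column $a$, avoiding $J_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{periodic}}

Let $x,x'$ be integer vectors in $\ker A$, and let $h$ be the sum of some of the circuits in a conformal decomposition of $x'-x$. By separable convexity,
\[
f(x+h)+f(x'-h)\le f(x)+f(x').
\]
We call the passage from $(x,x')$ to $(x+h,x'-h)$ an \emph{exchange}.

It suffices to consider rational convex combinations. After changing $d$, we are given $x_1,\dots,x_N$ with $Wx_i=d+mv_i$ and $\sum_iv_i=\zero$. We show that exchanges can bring all the weights to $d$, which gives $NF(\zero)\le\sum_if(x_i)$.

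\emph{Step 1: making the $v_i$ bounded, independently of $m$.} Suppose that $v:=v_j-v_i$ is long. Decompose $x_j-x_i$ conformally. By~\eqref{steinitz}, at most $c_0m\|v\|_2$ of the circuits already have total weight $mv$. Among these, let $\mu_a$ have weight $a$. With $\nu=(2\Delta+1)^k$, some $a$ satisfies $\mu_a\,a^\intercal v\ge m\|v\|_2^2/\nu$. Hence
\[
\mu_a\ge\frac{m\|v\|_2}{\nu\|a\|_2}\qquad\text{and}\qquad a^\intercal v\ge\frac{\|v\|_2}{c_0\nu}.
\]
If $\|v\|_2$ exceeds a threshold depending only on $k$ and $\Delta$, then $\mu_a\ge m$ and $a^\intercal v>\|a\|_2^2$. Exchanging $m$ circuits of weight $a$ replaces $(v_i,v_j)$ by $(v_i+a,v_j-a)$, and decreases $\sum_l\|v_l\|_2^2$.

We may thus assume that all $v_i$ are bounded. By partitioning them into zero-sum subfamilies, we may also assume that $N\le N_0=N_0(k,\Delta)$.

\emph{Step 2: averaging.} Let $m_0$ satisfy Lemma~\ref{split} for $\theta=1/2,\dots,1/N_0$ simultaneously, and set $m:=N_0!\,m_0$. Suppose that $x_1,\dots,x_{j-1}$ already have the same weight, namely the average of their original weights. The weight of $x_j$ exceeds it by $j\eta$, for some
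\[
\eta\in\tfrac{m}{j(j-1)}\Z^k\subseteq m_0\Z^k.
\]
For $i=1,\dots,j-1$ in turn, we have $W(x_j-x_i)=(j-i+1)\eta$, and Lemma~\ref{split} gives an exchange that moves weight $\eta$ from $x_j$ to $x_i$. Afterwards $x_1,\dots,x_j$ have the same weight. For $j=N$, this weight is $d$. \qed

\subsection{Lagrange multipliers of polynomial size}

Our oracles only accept objectives in unary, so we have to control the size and precision of the multipliers.

\begin{lemma}\label{lagrange}
Let $F:\Z^r\to\Z$ be convex, with $|F(\pm e_i)-F(\zero)|\le C$ for all unit vectors $e_i$. Let $\mathcal X$ be a nonempty set of integer pairs $(v,c)$ with $c\ge F(v)$ and $\|v\|_1,|c|\le C$. Suppose that we can find a minimizer over $\mathcal X$ of any linear function given in unary. Then with polynomially many queries, of size polynomial in $r$ and $C$, we can compute an integer $\mu$ with
\[
F(\zero)\le\mu\le\min\{c:(\zero,c)\in\mathcal X\}.
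\]
\end{lemma}

\begin{proof}
Let $\Phi(\lambda):=\min\{c-\lambda^\intercal v:(v,c)\in\mathcal X\}$. Every value of $\Phi$ satisfies the upper bound. The convex envelope of $F$ has a subgradient $\lambda^*\in[-C,C]^r$ at $\zero$, and $\Phi(\lambda^*)\ge F(\zero)$. Hence $\Phi\ge F(\zero)-1/6$ on the cube of radius $1/(6C)$ around $\lambda^*$.

Run the ellipsoid method in the box $[-C-1,C+1]^r$. At a center $\lambda$ in the box, round $\lambda$ to a point $\tilde\lambda\in\frac1{6C}\Z^r$, and find a pair $(v,c)$ attaining $\Phi(\tilde\lambda)$. Discard all $\lambda'$ with $(\lambda'-\lambda)^\intercal v>0$. These points satisfy $\Phi(\lambda')\le\Phi(\tilde\lambda)+1/6$.

After polynomially many steps, some point of the cube has been discarded. So the best value found is at least $F(\zero)-1/3$. Let $\mu$ be its ceiling.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cong}]
Let $C_0$ bound $|c^\intercal x|$ on the box, and let
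\[
F(v):=\min\{c^\intercal x+(2C_0+1)\|Wx-d-mv\|_1:Ax=\zero,\ \ell\le x\le u,\ x\text{ integer}\}.
\]
Theorem~\ref{periodic}, applied with $k$ additional slack variables, shows that $F$ is convex. Its Lipschitz constant is at most $m(2C_0+1)$.

Let $\mathcal X$ consist of the pairs $((Wx-d)/m,\,c^\intercal x)$, where $x$ ranges over the solutions of the congruency-constrained problem. If $\mathcal X$ is empty, then Problem~\ref{P1} is infeasible. Otherwise Lemma~\ref{lagrange} returns the optimum of Problem~\ref{P1} if it is feasible, and a number larger than $C_0$ if it is not. We find a solution by fixing the variables one at a time.
\end{proof}

\section{Potentials on surfaces}\label{sec:surface}

In this section we prove Theorem~\ref{surface}. As in work on flows in surfaces~\cite{CEN}, we describe tensions by local conditions and a few global equations.

\subsection{Cocycles}

A \emph{cocycle} is a vector $x\in\Z^{E(\T)}$ whose signed sum around each triangle is zero. On each triangle it is the tension of a potential, so $\psi_\tau(x)$ is defined. Let
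\[
f(x):=\sum_\tau\psi_\tau(x)+C_1\sum_e\dist(x(e),I_e).
\]
We choose polynomially bounded $C_0$ and $C_1$ such that $|f(x)|\le C_0$ if $x$ respects all intervals, and $f(x)>C_0$ otherwise. We add each penalty term to an incident triangle, which preserves L-convexity.

Extend $E_R$ to a spanning forest $T$ with exactly one vertex of $X$ in each component. Every cocycle can be written uniquely as $\delta\pi+x^\circ$, where $\pi$ vanishes on $X$ and $x^\circ$ vanishes on $T$.

Choose a spanning tree of the dual graph that avoids $T$, and orient the triangles consistently along it. By Euler's formula, $g+|X|-1$ edges are left over, and $x^\circ$ is determined by its values on them. In the orientable case these values are arbitrary. Otherwise they satisfy a single equation with coefficients $\pm1$, supported on the edges where the orientations disagree, and we omit one such edge.

Let $Ux\in\Z^r$ list the values of $x^\circ$ on the remaining edges. Then $r\le g+|X|$, and $U$ has entries in $\{0,\pm1\}$. Moreover, each unit vector is the image of a cocycle that vanishes on $T$ and has entries at most $2$ in absolute value.

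Integrating $x$ along $T$, starting from $\varphi$, gives a potential $y_x$. Extend $\varphi$ by zero and put $d:=U\delta\varphi$. Then $x=\delta y_x$ if and only if $Ux=d$. Let $\mathcal F$ be the set of cocycles with
\[
\sum_v\gamma(v)y_x(v)=\gamma_0\qquad\text{and}\qquad\sum_{e\in E_R}|x(e)|\le K.
\]
Membership in $\mathcal F$ depends only on the restriction of $x$ to $E_R$. Our task is to minimize $f$ over $\{x\in\mathcal F:Ux=d\}$.

\subsection{Periodic convexity in cohomology}

Theorem~\ref{periodic} does not apply to $U$, because simple closed curves can have arbitrarily large homology classes. We use instead that disjoint curves satisfy only simple relations.

\begin{lemma}\label{exchange}
For every rational $\theta\in(0,1)$ there is $m=m(r,K,\theta)$ such that the following holds. If $x,x'\in\mathcal F$ and $Ux\equiv Ux'\pmod m$, then some cocycle $h$ vanishing on $E_R$ satisfies $Uh=\theta\,U(x'-x)$ and $f(x+h)+f(x'-h)\le f(x)+f(x')$.
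\end{lemma}

\begin{proof}
In each triangle, write $x'-x$ as the tension of an integer potential. Extend this potential affinely and draw its level lines at half-integers. These arcs join up to disjoint closed curves, each with a transverse orientation. Let $z_j$ be the cocycle that counts signed crossings with the $j$th curve, so that $x'-x=\sum_jz_j$. At most $2K$ curves cross $E_R$.

If $\psi$ is L-convex and $S\subseteq S'$, then
\[
\psi(y+\chi^S+\chi^{S'})+\psi(y)\ge\psi(y+\chi^S)+\psi(y+\chi^{S'}).
\]
This is submodularity applied to $y$ and $y+\chi^S+\chi^{S'}-\one$. The arcs in a triangle cut off nested sets of corners, so the function $J\mapsto f(x+\sum_{j\in J}z_j)$ is supermodular. Thus the required inequality holds for every $h=\sum_{j\in J}z_j$.

Form a directed graph $\Theta$ with one arc for each curve. Its nodes are the regions of the complement of the curves, with all regions that meet $X$ identified. Over $\Z$, as well as modulo $m$, we have $U\sum_j\lambda_jz_j=\zero$ if and only if $\lambda$ is a tension of $\Theta$. Indeed, the former condition says that $\sum_j\lambda_jz_j=\delta\pi$ with $\pi|_X=\zero$. Such a $\pi$ extends, triangle by triangle, to a potential on the regions that jumps by $\lambda_j$ across curve $j$. Conversely, a potential on the regions restricts to the vertices.

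Let $Q$ be a fundamental cycle matrix of $\Theta$. It has entries in $\{0,\pm1\}$, and by the previous paragraph it has at most $r$ rows and satisfies $Q\one\equiv\zero\pmod m$. Apply Lemma~\ref{split} to its columns. We get a set $J$ of curves, none crossing $E_R$, with $Q(\chi^J-\theta\one)=\zero$. Take $h:=\sum_{j\in J}z_j$.
\end{proof}

We also need a theorem of Pikhurko~\cite{Pikhurko}. There is a computable rational $\varepsilon_r\in(0,1)$ such that, if a lattice simplex of dimension at most $r$ has a lattice point in its relative interior, then it has one whose barycentric coordinates are all at least $\varepsilon_r$. Fix $\theta:=1-\varepsilon_r$, and let $m$ be as in Lemma~\ref{exchange}.

\begin{lemma}\label{homconvex}
If $\mathcal F\neq\emptyset$, then $F(v):=\min\{f(x):x\in\mathcal F,\ Ux=d+mv\}$ is finite and convex. Its Lipschitz constant is at most $m$ times a polynomial in the input size.
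\end{lemma}

\begin{proof}
Finiteness and the Lipschitz bound follow by adding the preimages of unit vectors described above.

Take the convex envelope of the restriction of $F$ to an arbitrary finite box. Call a lattice point \emph{tight} if $F$ agrees with the envelope there. It suffices to show that all lattice points of the box are tight. Suppose not. Then there is a simplex with tight vertices $v_0,\dots,v_s$ on which the envelope is affine and which contains a lattice point that is not tight. Choose such a simplex with the fewest lattice points.

By passing to faces and stellar subdivisions, we see that it has a lattice point in its relative interior, and that only its vertices are tight. By Pikhurko's theorem, there is a lattice point $v=\sum_i\alpha_iv_i$ that is not tight and has all $\alpha_i\ge1-\theta$.

Let $x_i$ attain $F(v_i)$. Lemma~\ref{exchange} gives cocycles $x_{ij}$, for $i\ne j$, such that $x_{ij}$ agrees with $x_i$ on $E_R$ and
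\[
Ux_{ij}=d+m\big(v_i+\theta(v_j-v_i)\big),\qquad f(x_{ij})+f(x_{ji})\le f(x_i)+f(x_j).
\]
For each $i$, form the convex combination
\[
\bar x_i:=\Big(1-\frac{1-\alpha_i}{\theta}\Big)x_i+\sum_{j\ne i}\frac{\alpha_j}{\theta}\,x_{ij}.
\]
It agrees with $x_i$ on $E_R$ and satisfies $U\bar x_i=d+mv$. Therefore $\bar x_i=\delta\pi+x^\circ$, where $x^\circ$ is integer, and $\pi$ is zero on $X$ and integer on the vertices of $E_R$.

For $\zeta$ uniform in $[0,1)$, the cocycle $\delta\lfloor\pi+\zeta\one\rfloor+x^\circ$ lies in $\mathcal F$ and has image $d+mv$. By L-convexity, its expected cost is at most the corresponding combination of the costs. Hence
\[
F(v)\le f(x_i)+\sum_{j\ne i}\frac{\alpha_j}{\theta}\big(f(x_{ij})-f(x_i)\big).
\]
Multiply by $\alpha_i$ and sum over $i$. This gives $F(v)\le\sum_i\alpha_iF(v_i)$, so $v$ is tight, a contradiction.
\end{proof}

\subsection{Planar gadgets}

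A \emph{gadget} is an edge-weighted graph drawn in a disk, with dangling edges $1,\dots,n$ that reach the boundary in this cyclic order. A \emph{matching of type $I$} covers each vertex exactly once and uses precisely the dangling edges in $I$.

The next statement combines the equality of the positive Dressian and the positive tropical Grassmannian~\cite{SW21,ALS} with the parametrization of the latter by a planar network~\cite{SW05}. For the translation from networks to matchings, see~\cite{PSW}.

\begin{theorem}[Speyer \& Williams]\label{SW}
Let $\omega$ be an integer function on the $j$-subsets of $[n]$. Suppose that
\begin{equation}\label{plucker}
\omega(Sac)+\omega(Sbd)=\min\{\omega(Sab)+\omega(Scd),\ \omega(Sad)+\omega(Sbc)\}
\end{equation}
whenever $|S|=j-2$ and $a,b,c,d\notin S$ are in cyclic order. Then there is a gadget in which matchings of type $I$ exist exactly when $|I|=j$, and have minimum weight $\omega(I)$. The graph depends only on $n$ and $j$, and its weights are fixed integer linear combinations of values of $\omega$.
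\end{theorem}

\begin{lemma}\label{gadget}
Let $\psi$ be an L-convex function on an oriented triangle. Place $2K$ dangling edges on each side. Given a $3K$-subset $I$ of them, let $\omega(I)$ be the value of $\psi$ at the potential whose difference along each side is the number of elements of $I$ on that side minus $K$. Then $\omega$ satisfies~\eqref{plucker}.
\end{lemma}

\begin{proof}
There are only three sides, so two cyclically consecutive elements among $a,b,c,d$ lie on the same side. By symmetry they are $a$ and $b$. Then $\omega(Sac)+\omega(Sbd)=\omega(Sbc)+\omega(Sad)$. It remains to show that this value is at most $\omega(Sab)+\omega(Scd)$.

If $c$ or $d$ lies on the side of $a$ and $b$, then equality holds. Otherwise, let $y$ be the potential of $Scd$. If $c$ and $d$ lie on different sides, the inequality reads
\[
\psi(y+\chi^u)+\psi(y-\chi^v)\le\psi(y+\chi^u-\chi^v)+\psi(y)
\]
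for two distinct corners $u,v$. This is submodularity. If $c$ and $d$ lie on the same side, the inequality says that $\psi$ is convex in one coordinate. This is the case $S=S'$ of the inequality in the proof of Lemma~\ref{exchange}.
\end{proof}

\subsection{Proof of Theorem~\ref{surface}}

Put the gadget of Lemma~\ref{gadget} into each triangle. Across each edge of $\T$, connect the $2K$ pairs of facing dangling edges by noncrossing paths of weight zero. Choose the parity of these paths so that exactly one edge of a pair is used if the two triangles traverse the edge in opposite directions, and both or neither are used otherwise.

The resulting graph is embedded in the same surface. Its perfect matchings encode exactly the cocycles $x$ with $\|x\|_\infty\le K$. The minimum weight of a matching that encodes $x$ is $f(x)$.

For $e\in E_R$, divide its $2K$ dangling edges in one triangle into two halves. Count the unused edges in the first half plus the used edges in the second. This count is at least $|x(e)|$. Equality can be attained at no extra cost, since $\omega$ only depends on the number of edges used on each side. The label of $y_x$ and the vector $Ux$ are also affine functions of the matching.

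We record all these quantities in the ring
\[
\mathbb{Q}(\mathrm i)[\Gamma\times\Z_m^r][\sigma,\rho,\rho^{-1}]/(\sigma^{K+1}),
\]
where $\sigma$ marks the total count on $E_R$, and $\rho$ marks the weight. The generating function of the perfect matchings of a graph of Euler genus $g$ is an explicit linear combination of $2^g$ Pfaffians~\cite{GL,Tesler}. Pfaffians can be computed without division~\cite{MSV}, so we obtain the generating function in FPT time. Its coefficients count matchings, so nothing cancels.

By deleting edges one at a time, we can therefore find a minimizer of any linear function, given in unary, over
\[
\mathcal X:=\{(v,f(x)):x\in\mathcal F,\ \|x\|_\infty\le K,\ Ux=d+mv,\ v\in\Z^r\},
\]
provided that the coefficient of $f(x)$ is positive. These are the only queries made in Lemma~\ref{lagrange}.

If $\mathcal X$ is empty, the instance is infeasible. Otherwise, Lemmas~\ref{lagrange} and~\ref{homconvex} give a number $\mu$. If the instance is feasible, then both bounds in Lemma~\ref{lagrange} equal its optimum. If it is infeasible, then $\mu\ge F(\zero)>C_0$. We find an optimal potential by shrinking the intervals $I_e$ to points, one edge at a time. \qed

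\section{Structure of graphs without a rooted $K_{2,t}$-minor}\label{sec:structure}

We now prove Theorem~\ref{structure}. In this section, bounded refers to the parameter $t$, and we assume that $t\ge4$.

\subsection{The near embedding}

A set $X$ is \emph{well-linked} if any $X_1,X_2\subseteq X$ are joined by $\min\{|X_1|,|X_2|\}$ disjoint paths. The following theorem collects the lemmas on discarding large vortices, on proper attachments and on $3$-connectivity in~\cite[Sections~6.5--6.7]{A}. Those lemmas do not assume that the input graph is $3$-connected.

\begin{theorem}[\cite{A}]\label{near}
For every $t$ there is $g$, and for every $w\ge3$ there are $\alpha$ and $\kappa$, such that the following holds. Let $(H,R)$ have no rooted $K_{2,t}$-minor. Let $X$ be a well-linked set of $\kappa$ vertices that is joined to $R$ by $\kappa$ disjoint paths. In FPT time one can find a set $Z$ of at most $\alpha$ \emph{apices}, and a $3$-connected graph $D_0$ on a subset of $V(H)\setminus Z$, embedded with Euler genus at most $g$ and facewidth at least $w$. One also finds connected subgraphs of $H-Z$, called \emph{cells}. These satisfy:
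\begin{enumerate}
\item The cells are disjoint outside $V(D_0)$. Each meets $V(D_0)$ in a clique of at most three \emph{attachments}. Cells with three attachments occupy internally disjoint disks that meet $D_0$ exactly in the attachments.
\item Every vertex and edge of $H-Z$ belongs to $D_0$ or to a cell. Every edge of $D_0$ is an edge of $H$ or joins two attachments of a cell.
\item Each component of a cell minus its attachments, called a \emph{fragment}, is adjacent to all attachments of the cell.
\item If a cell has attachments $x,y,z$, then it has a further vertex, and for each such vertex $v$ it contains disjoint $x$--$v$ and $y$--$z$ paths.
\item There are $2\alpha+7$ disjoint paths from $X$ to $V(D_0)$.
\end{enumerate}
\end{theorem}

We also use the following result.

\begin{theorem}[{\cite{BKMM,FKSSY}}]\label{cover}
For all $g,t$ there is $w$ such that the following holds. If a $3$-connected rooted graph without a rooted $K_{2,t}$-minor is embedded with Euler genus at most $g$ and facewidth at least $w$, then at most $w$ facial cycles cover its roots.
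\end{theorem}

Apply Theorem~\ref{near} with $w\ge3$ large enough for Theorem~\ref{cover} with parameters $g$ and $13t$. Obtain $D_1$ from $D_0$ by adding, for each cell with three attachments, a \emph{center} adjacent to the attachments. Obtain $D$ from $D_1$ by subdividing once every edge whose ends are the two attachments of a cell with a fragment adjacent to $Z$.

The graph $D_1$ is $3$-connected and has facewidth at least $3$. Consequently, in $D$ all faces are bounded by induced cycles, deleting the vertices of a facial cycle leaves a connected graph, and two facial cycles are disjoint or meet in a path with at most three vertices. See~\cite[Section~5.5]{MT}.

We define two sets of vertices of $D$.
\begin{itemize}[nosep]
\item $R_0$ consists of the roots in $D_0$ and of the attachments of every cell that has at most two attachments and a fragment containing a root.
\item $B$ consists of the vertices of $D_0$ adjacent to $Z$ and of all subdividing vertices. In addition, for each cell with a fragment adjacent to $Z$, it contains the center if there is one, and the attachments otherwise.
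\end{itemize}
A center is \emph{rooted} if a fragment of its cell contains a root. An \emph{$s$-fan} consists of disjoint connected sets $A,M_1,\dots,M_s$ in $D$ such that each $M_j$ is adjacent to $A$ and meets both $R_0$ and $B$.

\begin{lemma}\label{lift}
The graph $D_1$, rooted at $R_0$ and at the rooted centers, has no rooted $K_{2,13t}$-minor. The graph $D$ has no $13t\alpha$-fan.
\end{lemma}

\begin{proof}
We turn either structure into a rooted $K_{2,t}$-minor of $H$. Given a fan, first suppress the subdividing vertices. This is harmless because their neighbors lie in $B$. Then keep $13t$ sets $M_j$ that meet $B$ because of the same apex. This apex and $A$ will be the two sides.

In both cases, each central set needs at most two \emph{witness cells} to reach a root and, for a fan, the apex. These cells have at most six attachments in total. So we can retain $t$ central sets such that none contains an attachment of a witness cell of another. It remains to distribute the fragments so that all connections and adjacencies needed among attachments are realized in $H$.

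Consider a cell that is not a witness. If two of its attachments belong to the same set, give all its fragments to that set. Otherwise, the adjacencies needed among its attachments all involve one set, as $K_{2,t}$ has no triangle. Give the fragments to that set.

Now consider a witness cell for $M_j$. Give all its fragments to $M_j$, unless two attachments $y,z$ belong to the same side. In that case the cell has a third attachment $x$ outside this side, and it is a witness for just one purpose. Let $v$ be the root or apex neighbor that it supplies. Take disjoint $x$--$v$ and $y$--$z$ paths, and give the latter to the side. Remove this path from the fragment of $v$, and give the component containing $v$ to $M_j$. This component is adjacent to $x$. It is also adjacent to the $y$--$z$ path, since the fragment is connected and adjacent to $y$.
\end{proof}

By Theorem~\ref{cover}, at most $w$ faces cover $R_0$ and the rooted centers. A face incident to a center is a triangle of $D_1$, so there are at most $w$ rooted centers. We can find a cover of bounded size greedily: take a face with more than $2w$ uncovered roots as long as there is one, and cover the at most $2w^2$ remaining roots individually. We call the faces of this cover the \emph{root faces}.

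\subsection{Confining the apices}

\begin{lemma}\label{fan}
For all $g,s$ there is $N$ with the following property. Let $C$ be a facial cycle of $D$. Suppose that there are $N$ disjoint paths, the $i$th from $r_i\in R_0\cap V(C)$ to $b_i\in B$, and that no facial cycle contains three of the $b_i$. Then $D$ has an $s$-fan.
\end{lemma}

\begin{proof}
We may assume that $s\ge3$. Below, `many' means a number that tends to infinity with $N$.

Extend the paths to a partition of $V(D)$ into connected sets $Q_i$. Contract these sets and simplify. If the quotient contains a tree with $s$ leaves, then it gives an $s$-fan. Otherwise, the quotient has a bounded number of vertices of degree other than two, all of bounded degree, see e.g.~\cite[Lemma~14]{Kober}. So it contains a path $Q_1,\dots,Q_n$ of many vertices of degree two. Let $E_i$ be the set of edges between $Q_i$ and $Q_{i+1}$. Every cycle of $D$ meets all the $E_i$ with the same parity.

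\emph{Finding two rails.} We claim that there are a facial cycle $F$, possibly equal to $C$, and disjoint paths $L_1\subseteq C$ and $L_2\subseteq F$ covering $V(C)\cup V(F)$, such that many $Q_i$ meet both $L_1$ and $L_2$.

Suppose that $C$ has odd parity. As each edge lies on two facial cycles, another facial cycle $F$ has odd parity, and so it meets every $Q_i$. Take spanning paths of $C$ and of $F-V(C)$.

Suppose that $C$ has even parity. Walk along $C$ from $r_{\lceil n/2\rceil}$ until first reaching $Q_1$ or $Q_n$, and let $L_1$ be this path. It meets many of the $E_i$ in an odd number of edges, and hence so does the rest of $C$. Take $F:=C$ and $L_2:=C-V(L_1)$. This proves the claim.

Discard the at most four indices with $b_i\in V(C)\cup V(F)$. From now on the roles of $L_1$ and $L_2$ are symmetric, so we may assume that $r_i\in V(L_1)$ for many of the remaining indices. For each of them, choose a path $P_i$ in $Q_i$ from $L_1$ to $L_2$, internally disjoint from both.

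\emph{Finding a rectangle.} Contracting $L_1$ and $L_2$ turns the $P_i$ into internally disjoint paths with common ends. Since the genus is bounded, many of them are pairwise homotopic~\cite[Proposition~4.2.7]{MT}. These divide a disk into consecutive regions, and the faces bounded by $C$ and $F$ lie in at most two of the regions.

After renumbering and undoing the contraction, we obtain a closed disk bounded by $P_1$, $P_{3s}$ and subpaths of $L_1$ and $L_2$. It contains $P_1,\dots,P_{3s}$ in this order, and it contains neither of the two faces. Let $\Pi_j$ be its part between $P_{3j-2}$ and $P_{3j}$. The two faces lie along the outside of $L_1$ and $L_2$, so a path of $D$ can leave $\Pi_j$ only through $P_{3j-2}\cup P_{3j}$. In particular, $Q_{3j-1}\subseteq\Pi_j$.

\emph{Finding the fan.} Let $A:=V(L_2)$. Let $M_j$ be the component of $(D\cap\Pi_j)-A$ that contains $L_1\cap\Pi_j$. It contains $r_{3j-1}$, as well as all vertices of $P_{3j-2}\cup P_{3j}$ outside $A$. So it is adjacent to $A$.

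Deleting the facial cycle that contains $L_2$ leaves $D$ connected. Hence some path avoiding $A$ leads from $b_{3j-1}$ to a vertex $b_i$ outside $\Pi_j$. It meets $P_{3j-2}\cup P_{3j}$ before leaving $\Pi_j$, and therefore $b_{3j-1}\in M_j$.
\end{proof}

\begin{lemma}\label{confine}
In polynomial time we can find a bounded set $Y\subseteq V(D)$ and a bounded set of \emph{apex faces} such that $Y$ separates $R_0$ from all vertices of $B$ that lie on no apex face.
\end{lemma}

\begin{proof}
The vertex sets that can be linked to $R_0$ by disjoint paths are the independent sets of a matroid. We grow an independent set $\{b_1,\dots,b_j\}\subseteq B$. At each stage, the apex faces are those containing two of the $b_i$, so there are at most $j^2$ of them. Let $B'$ be the set of vertices of $B\setminus\{b_1,\dots,b_j\}$ on no apex face.

If $B'$ has rank more than $j$, we augment by a vertex of $B'$. Otherwise, Menger's theorem gives at most $j$ vertices separating $R_0$ from $B'$. Together with $b_1,\dots,b_j$, they form $Y$.

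No three of the $b_i$ lie on a common face. If $j$ became too large, then many of the linking paths would start on the same root face, contradicting Lemmas~\ref{lift} and~\ref{fan}.
\end{proof}

\subsection{Proof of Theorem~\ref{structure}}

Let $H:=G[P\cup N(P)]$. If $H$ has at most $\kappa$ vertices, take $X^*:=V(H)$. Otherwise choose $X\supsetneq N(P)$ of size $\kappa$ in $H$.

We first treat two easy cases, as in~\cite[Section~6.1]{A}. In these cases, and in the one above, $V_0$ is empty and $\T$ consists of new vertices only.

If $X$ is not well-linked, then $H$ has a separation $(A_1,A_2)$ with $|A_1\cap A_2|<|X\cap A_i|$ for $i=1,2$. Let $X^*:=X\cup(A_1\cap A_2)$. The two sets $A_i\setminus X^*$ have fewer than $\kappa$ neighbors each, and they are the branches.

If a set $Y$ of fewer than $\kappa$ vertices separates $X$ from the roots of $H$, let $X^*:=X\cup Y$. The components of $H-Y$ that contain roots form one branch, and the rest of $P\setminus X^*$ is a pocket.

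In the remaining case Theorem~\ref{near} applies, and we use the notation above.

\emph{The set $X^*$.} To \emph{fix} a vertex of $D$ means to add it to $X^*$ if it lies in $D_0$, and to add its neighbors otherwise. Start with $X^*:=X\cup Z$. Fix the vertices of the set $Y$ from Lemma~\ref{confine}, the rooted centers, the centers on apex faces, and the attachments of all fragments that meet $X$.

Let $C$ bound a root face or an apex face. Every vertex of $R_0$ on $C$ has a neighbor in the connected graph $D-V(C)$. By Lemma~\ref{lift}, $C$ does not contain $13t\alpha$ disjoint subpaths that each meet both $R_0$ and $B$. Proceeding greedily along $C$, we can thus remove a bounded number of vertices so that the rest of $C$ consists of paths, each of which avoids $R_0$ or avoids $B$. Fix the removed vertices and the ends of these paths. On each path that meets $R_0$, also fix its first vertex in $R_0$.

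Now $X^*$ is bounded and contains $R_0\cap B$.

\emph{The partition.} A fragment has at most $\alpha+3$ neighbors in $H$. Suppose that it contained more than $\alpha+3$ vertices of $X$. Since $X$ is well-linked, at most $\alpha+3$ vertices of $X$ would lie outside it, contradicting Theorem~\ref{near}(v). So removing $X$ from a fragment leaves a set with at most $2\alpha+6<\kappa$ neighbors in $G$. For each fragment that meets $X$, we make this set a branch.

Consider a fragment that avoids $X$ and contains a root. As $G$ is $2$-connected, it has at least two neighbors. If it has exactly two, both in $D_0$, we make it a bead. Otherwise we make it a branch. In the latter case, either its cell has a rooted center, or it is adjacent to $Z$ and its attachments lie in $R_0\cap B$. So all its neighbors are in $X^*$. Fewer than $t$ such fragments share any two neighbors, so their number is bounded.

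Let $V_0$ consist of the vertices of $D_0$ in those components of $D-X^*$ that meet $R_0$. Each remaining fragment adjacent to $V_0$ is a pocket. All vertices that are still unassigned form one more pocket, whose neighbors lie in $X^*$.

\emph{The triangulation.} Consider the paths into which we cut the root faces and apex faces. For each path that meets $R_0$, draw chords inside the face between its consecutive vertices of $R_0$. For each path that meets $B$, put a reference vertex in the face and join it to all vertices of $D_0$ on the path. For each subdividing vertex inside such a path, also join its two neighbors, so that they form a triangular face with the reference vertex. These edges do not cross.

Next, replace each center by a triangular face on its three neighbors, and suppress the subdividing vertices. Complete the drawing to a triangulation by adding new vertices and edges. If there is no reference vertex yet, add one in a face that is not needed for (i).

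Properties (ii) and (iii) hold by construction. By Lemma~\ref{confine}, each vertex of $B$ in a component of $D-X^*$ that meets $R_0$ lies on a path with a reference vertex, and it is not a center. This gives (i) for the edges and pockets that touch $Z$. Any other edge or pocket in (i) has its ends or neighbors on an edge of $D_0$ or on the triangle replacing a center.

\emph{Docsets cut few chords.} Let $S$ be a docset of $G$. Call a bead \emph{active} if $\chi^S$ is not constant on the bead together with its neighbors. Fewer than $t$ beads have their two neighbors separated by $S$, since otherwise these beads would be the central sets of a rooted $K_{2,t}$-minor. Any other active bead contains $S$ or its complement. Therefore
\begin{equation}\label{active}
\text{each docset has at most $t$ active beads.}
\end{equation}

Let $Z':=Z\cup X$. We claim that boundedly many components of $G[S]-Z'$ contain roots. This is clear if $S$ avoids $Z'$. Otherwise, each component has a neighbor in $S\cap Z'$. By $2$-connectivity it has a second neighbor, either in $S\cap Z'$ or in the connected set $V(G)\setminus S$. There are boundedly many choices for these two sides, and each choice is shared by fewer than $t$ components with roots. This proves the claim, and the same holds for the complement of $S$.

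Each of these components that meets $H$ lies in $H-Z'$, and its vertices in $D_0$ form a connected set of $D_0$. By~\eqref{active}, the components contain all but boundedly many vertices of $R_0$.

If $S$ cut too many chords, then many of them would lie along one path and join the same two components. These two components would alternate many times along a facial cycle. However, two disjoint connected subgraphs cannot alternate more than $g+1$ times along a face~\cite[Section~6.9]{A}. This proves (iv). \qed

\section{The algorithm}\label{sec:algo}

\subsection{The cographic case}

Let $\Gamma:=\Z_m^k$ and $K:=|\Gamma|$. By Corollary~\ref{cong}, we have to find a cheapest tension within given bounds that has a prescribed label $Wx\bmod m$. Tensions on different blocks of a graph are independent. So it suffices to solve the problem for each block and each label, and to combine the results by dynamic programming over $\Gamma$.

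Blocks with at most two vertices are trivial, so let $G$ be $2$-connected. We can write $W\delta y=\sum_vw(v)y(v)$, and Lemma~\ref{K2t} applies to $w$. Put $\gamma:=w\bmod m$ and $t:=4k\Delta+1$.

Translate so that $\zero$ is optimal when labels are ignored. For each attainable label, choose an optimal tension that is a conformal sum of as few circuits as possible. Each of these circuits has nonnegative cost, so no nonempty subfamily has label zero. Hence there are fewer than $K$ circuits. This gives an optimal potential $y^*$ that is a sum of fewer than $K$ incidence vectors of docsets. In particular, its values lie in $\{0,\dots,K\}$.

We enforce the bounds by adding to each edge cost a polynomially large multiple of the distance to its feasible interval. We choose the multiple so that, on any set of edges, a tension that violates a bound costs more than every tension that does not.

\paragraph{The tables.} Let $P\subseteq V(G)$ with $|N(P)|<\kappa$. For a potential $y$ on $P\cup N(P)$, its \emph{cost} is the total cost of the edges with an end in $P$, and its \emph{label} is $\sum_{v\in P}\gamma(v)y(v)$.

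The table of $P$ is indexed by a map $N(P)\to\{0,\dots,K\}$ and an element of $\Gamma$. Each entry is empty, or is a potential that respects the bounds and has these boundary values and this label. We maintain the following invariant.
\begin{quote}
For each $y^*$ as above, the entry indexed by the boundary values and the label of $y^*$ is nonempty, and it costs no more than $y^*$ does on $P$.
\end{quote}
For $P=V(G)$, the table solves the problem.

To compute the table of $P$, apply Theorem~\ref{structure} and recursively compute the tables of the nonempty branches and beads. They are disjoint and miss a vertex of $P$, so there are at most $|V(G)|$ calls in total.

Enumerate all maps $\varphi:X^*\to\{0,\dots,K\}$. Given $\varphi$, the branches are independent of everything else, and we combine their entries by dynamic programming over $\Gamma$. A pocket with all its neighbors in $X^*$ is solved by linear programming. It remains to treat $V_0$, the other pockets and the beads. We reduce this to Problem~\ref{P2}.

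\paragraph{Pockets.} A pocket has no labels, so we can minimize over its potentials by linear programming. Consider a pocket or an edge as in Theorem~\ref{structure}(i). If all its neighbors or ends lie on a triangle, then its cost is an L-convex function on that triangle.

Otherwise, let $\rho$ be the reference vertex given by (i). Substitute $y(\rho)+\varphi(v)$ for $y(v)$ at each neighbor or end $v\in X^*$. This gives an L-convex function on a triangle containing $\rho$. We prescribe the value $0$ at all reference vertices, and the values $\varphi$ on $X^*\cap V(\T)$.

\paragraph{Beads.} By~\eqref{active}, $y^*$ is constant on all but at most $Kt$ beads together with their neighbors. A \emph{color} is an index of the table of a bead, so the number of colors is bounded. Using perfect hash families~\cite{AYZ}, we construct in FPT time a list of colorings of the beads in which any $Kt$ beads receive any prescribed colors at least once.

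Fix a coloring, and consider a bead with neighbors $u$ and $v$. Let $\hat y$ be the entry selected by its color, or the zero potential if this entry is empty. Shift $\hat y$ and name the neighbors so that $\hat y(u)=0$ and $s:=\hat y(v)\ge0$. Write
\[
\hat y=h_0+h_1+\dots+h_s,\qquad h_j:=\chi^{\{\hat y\ge j\}}\quad(1\le j\le s).
\]
Then $h_0$ vanishes at $u$ and $v$, and the tensions $\delta h_j$ are conformal. Hence every partial sum respects the bounds, and the cost is a supermodular function of the set of summands.

Let $a_j$ be the increase in cost when $h_j$ is added to $h_0+\dots+h_{j-1}$. By supermodularity, $\sum_{j\in J}h_j$ costs at most $\sum_{j\in J}a_j$. Equality holds when $J$ is empty and when $J=\{0,\dots,s\}$.

Replace the bead by a path from $u$ to $v$ with edges $1,\dots,s$, and a pendant edge $0$ at $u$. Edge $j$ has interval $[0,1]$ and linear cost $a_j$, and a difference of one on it stands for using $h_j$. If $s=0$, use an edge $uv$ with interval $\{0\}$ in place of the path. The label of the corresponding potential on the bead is a linear function of the potentials at $u$, $v$ and the new vertices. So it can be expressed by vertex labels. By Theorem~\ref{structure}(ii), we can draw the new edges next to $uv$ and triangulate again.

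\paragraph{The surface instance.} By Theorem~\ref{structure}(iii), the chords and the edges replacing the beads contain a forest $E_R$ as required in Problem~\ref{P2}. Solve that problem for each target label, with $K':=Kq+Kt(K+1)$ in place of $K$. Every solution gives a potential on $V_0$, the pockets and the beads, with the same label and no larger cost. We discard it if it violates a bound. For each index of the table, we keep the cheapest result.

To verify the invariant, let $\varphi$ agree with $y^*$. Choose a coloring that gives the index of $y^*$ to each of the at most $Kt$ exceptional beads. Use all summands in these beads and none in the others, and use $y^*$ on $V_0$. Give the remaining new vertices the value $0$. By Theorem~\ref{structure}(iv), this potential is feasible for the surface instance. By induction, it costs no more than $y^*$ does on this part of the graph.

All numbers that occur are bounded multiples of a fixed polynomial in the input size, because the tables store actual potentials within the bounds. By Theorems~\ref{surface} and~\ref{structure}, the whole procedure is deterministic and runs in FPT time.

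\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{main}]
If the linear relaxation is infeasible, so is \eqref{IP}. If it is unbounded, it suffices to decide feasibility, for which we use the zero objective. Proposition~\ref{prox} and Corollary~\ref{cong} then reduce the problem in FPT time to congruency-constrained instances with data in unary. We have just solved these in the cographic case.

In the graphic case we need a cheapest circulation with a prescribed label in $\Gamma$. We use the standard algebraic method~\cite{MVV,CGM,NSZ}. Since the bounds are in unary, the problem is a weighted, labelled perfect matching problem in a bipartite graph of polynomial size.

In the bipartite adjacency matrix, give an edge with label $\gamma_e$ and cost $c_e$ the entry $\xi_e[\gamma_e]\rho^{c_e}\in\Z[\Gamma][\rho,\rho^{-1}]$, where $\xi_e$ is a random integer from a polynomial range. Compute the determinant without division. By the Schwartz--Zippel lemma, with high probability the least power of $\rho$ that occurs with the prescribed label is the optimum. Deleting edges one at a time gives a solution, and repetition makes the overall error probability small.
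\end{proof}

\begin{proof}[Proof of Corollary~\ref{approx}]
By~\cite{CGST}, we may add the constraints of an integer box of radius at most $n\Delta+1$ around an optimal solution $x^*$ of the relaxation. Let $\lambda\ge\zero$ be an optimal dual solution, and let $s(x):=b-Mx$. Then $\mathrm{LP}-p^\intercal x=\lambda^\intercal s(x)$. The rows with $\lambda_i>0$ are tight at $x^*$. So within the box, their total slack is at most a polynomially bounded number $C$.

Guess the largest multiplier $\beta$ of a row that has positive slack at an optimal integer solution, with $\beta=0$ if there is no such row. Then $\beta\le\mathrm{LP}-\OPT$. Turn all rows with $\lambda_i>\beta$ into equations. These modifications preserve the class of the matrix and at most double $k$.

If $\beta=0$, any feasible solution is optimal. Otherwise, round the remaining multipliers down to multiples of $\varepsilon\beta/C$, and minimize the rounded objective by Theorem~\ref{main}. The error is at most $\varepsilon\beta$. Return the best solution over all guesses.
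\end{proof}

\section{Discussion}\label{sec:disc}

We showed that, for objectives in unary, the dependence on $k$ and $\Delta$ can be moved out of the exponent in the graphic and cographic cases. Our methods leave two questions open.

First, we do not obtain an exact FPT algorithm for objectives in binary. Theorem~\ref{periodic}, Lemma~\ref{homconvex} and Theorem~\ref{structure} are indifferent to the size of the costs. The loss occurs when costs are recorded as exponents in a Pfaffian or a determinant. Avoiding it would require an FPT algorithm for the congruency-constrained matching problems with binary weights that arise here.

Second, Theorem~\ref{main} does not cover general TU matrices. Proposition~\ref{prox} and Corollary~\ref{cong} do. Moreover, Lemma~\ref{gadget} shows that the value function of a side of a $3$-sum that carries no weights is realized by a planar gadget, which bears on the search for such gadgets in~\cite[Section~7]{A}. The main remaining difficulty is posed by $3$-sums whose sides carry weights. Unlike beads, arbitrarily many of them can be crossed by one circuit.

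Beyond nearly TU matrices, our results suggest asking whether feasibility of all totally $\Delta$-modular IPs is fixed-parameter tractable in $\Delta$.

\end{document}
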